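# A Short Proof of Mohri's Single-Source Shortest-Distance Theorem

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We give a short, self-contained proof that Mohri's generic single-source shortest-distance algorithm terminates and is correct under every queue discipline. The hypotheses are those of the original theorem: the graph is finite, and the semiring is commutative and $k$-closed for that graph. The proof rests on one invariant. A tentative distance is exactly the total weight of the paths whose edges have been examined in order, in distinct iterations, whether or not those examinations changed anything. This set of paths is closed under the deletion of cycles, and both termination and correctness follow in a few lines.

*Keywords:* Semirings, shortest-distance algorithms, relaxation, weighted graphs

## Introduction

Many shortest-paths algorithms follow the same plan: take a vertex from a queue, relax the edges leaving it, and enqueue the vertices whose tentative distances have changed. Mohri [6] carried this plan over to graphs weighted in a semiring, where the distance to a vertex is the sum of the weights of all paths reaching it. His main theorem [6, Theorem 1] states that the resulting algorithm terminates with the correct distances, whatever the queue discipline, if the semiring is commutative and $k$-closed for the graph. Addition need not be idempotent, and the semiring need not be ordered.

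The original proof attaches two sets of paths to each vertex, follows them through five lemmas and a corollary, and ends with a minimal counterexample. These sets depend on the outcomes of the algorithm's relaxation test. Much of the work goes into accounting for the paths that a failed test has cut off.

We use one set per vertex, defined without reference to the test. It consists of the paths whose edges have been examined in order, in distinct iterations. One application of distributivity shows that the weight of this set is always the tentative distance. Since a subsequence of a subsequence is again a subsequence, the set is closed under the deletion of cycles. Its weight therefore depends only on its intersection with a fixed finite set of paths, and the theorem follows. No result of [6] is assumed.

Both ingredients have precedents. For real weights, viewing paths as subsequences of the relaxation sequence is classical. It is the path-relaxation property of [1, Lemma 24.15], and it underlies the study of non-adaptive relaxation in [2, 4]. The closest statement to our invariant that we know is due to Zhang et al. [9, Lemma 2]. They express the result of an asynchronous propagation of increments as a sum over the paths that follow the schedule. Their procedure discards only zero increments, and they study its limit when every vertex is updated infinitely often. Mohri's algorithm also discards non-zero increments, and it must be shown to stop with no fairness assumption.

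The calculation that removes a path with $k+1$ copies of a cycle is Mohri's [6, proof of Lemma 9]. Im et al. [5] use a similar calculation to bound the number of rounds of synchronous iteration over commutative $k$-closed semirings, and Frisk et al. [3] obtain an asymptotically optimal bound in that setting. Our contribution is to observe that the exact path formula survives the relaxation test, so that the cycle calculation can be made once, independently of the algorithm.

Section 1 fixes the notation. Section 2 defines shortest distances and treats the deletion of cycles. Section 3 recalls the algorithm, proves the invariant and the theorem, and examines the role of the hypotheses.

## 1. Algebraic Preliminaries

A *semiring* $(\mathbb K,\oplus,\otimes,\overline 0,\overline 1)$ consists of a commutative monoid $(\mathbb K,\oplus,\overline 0)$ and a monoid $(\mathbb K,\otimes,\overline 1)$ such that $\otimes$ distributes over $\oplus$ on both sides and $a\otimes\overline 0=\overline 0\otimes a=\overline 0$ for all $a$. It is *commutative* if $\otimes$ is. In formulas, $\otimes$ takes precedence over $\oplus$.

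Throughout, $G=(Q,E,w)$ is a finite directed graph with weights $w:E\to\mathbb K$ and a source $s\in Q$. Loops and parallel edges are allowed. An edge $e$ goes from $p[e]$ to $n[e]$, and $E[q]$ is the set of edges with origin $q$.

A *path* is a sequence $\pi=e_1\dots e_m$ of consecutive edges, possibly with repetitions. Its weight is $w[\pi]=w[e_1]\otimes\dots\otimes w[e_m]$. A *cycle* is a non-empty path that ends where it starts. It is *simple* if its edges have distinct origins. We write $P(q)$ for the set of paths from $s$ to $q$. The set $P(s)$ contains the empty path $\epsilon$, of weight $\overline 1$.

For a finite set $F$ of paths, let $w[F]=\bigoplus_{\pi\in F}w[\pi]$, with $w[\emptyset]=\overline 0$. If $F\subseteq P(p[e])$, let $Fe=\{\pi e:\pi\in F\}$. By distributivity, $w[Fe]=w[F]\otimes w[e]$.

**Definition 1** ([6, Definition 8]) *Let $k\ge0$ be an integer. A commutative semiring $\mathbb K$ is* $k$-closed for $G$ *if every cycle $c$ of $G$ satisfies*

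$$\bigoplus_{i=0}^{k+1}w[c]^i=\bigoplus_{i=0}^{k}w[c]^i. \tag{1}$$

## 2. Shortest Distances

Let $P_k(q)$ be the set of paths in $P(q)$ in which no cycle occurs more than $k$ times. Thus a path $\pi\in P(q)$ lies outside $P_k(q)$ exactly when it can be written

$$\pi=\pi_0\,c\,\pi_1\,c\cdots c\,\pi_{k+1} \tag{2}$$

with $k+1$ copies of one cycle $c$, where the $\pi_i$ may be empty. (Counting overlapping occurrences, or only simple cycles, gives the same set. Indeed, every cycle has a simple cycle as a factor, and two occurrences of a simple cycle cannot overlap.)

**Lemma 1** *The set $P_k(q)$ is finite.*

*Proof.* Let $M$ be the number of cycles with at most $|Q|$ edges. Any block of $|Q|$ consecutive edges of a path repeats a vertex, so it contains one of these cycles. A path with at least $(kM+1)|Q|$ edges has $kM+1$ disjoint blocks, and some $k+1$ of them contain the same cycle. □

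When $\mathbb K$ is $k$-closed for $G$, the *shortest distances* are defined, as in [6, Section 2], by

$$\delta(s,s)=\overline 1,\qquad \delta(s,q)=w[P_k(q)]\quad\text{for } q\ne s. \tag{3}$$

**Definition 2** *A set $F\subseteq P(q)$ is* hereditary *if $\pi c\pi'\in F$ implies $\pi\pi'\in F$ whenever $c$ is a cycle.*

**Lemma 2** *Let $\mathbb K$ be commutative and $k$-closed for $G$. If $F\subseteq P(q)$ is finite and hereditary, then $w[F]=w[F\cap P_k(q)]$.*

*Proof.* We use induction on $|F|$, the empty case being trivial. Let $\pi$ be a longest path in $F$, and let $F'=F-\{\pi\}$. Deleting a cycle shortens a path, so $F'$ is hereditary and $w[F']=w[F'\cap P_k(q)]$. If $\pi\in P_k(q)$, we add $w[\pi]$ to both sides and are done.

Otherwise it suffices to show that $w[F]=w[F']$. Write $\pi$ as in (2), and let $a=w[\pi_0\pi_1\cdots\pi_{k+1}]$. For $i=0,\dots,k$, keep the first $i$ displayed copies of $c$ and delete the others. This gives $k+1$ paths of $F'$, which are distinct because their lengths differ. By commutativity their weights are $a\otimes w[c]^i$. If $b$ is the total weight of the remaining paths of $F'$, then (1) gives

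$$w[F]=b\oplus a\otimes\bigoplus_{i=0}^{k+1}w[c]^i=b\oplus a\otimes\bigoplus_{i=0}^{k}w[c]^i=w[F'].\qquad\square$$

These lemmas also justify definition (3). The paths of $P(q)$ with at most $m$ edges form a finite hereditary set, which contains $P_k(q)$ when $m$ is large. Their total weight is therefore $w[P_k(q)]$ for all large $m$.

## 3. The Generic Algorithm

### 3.1. Algorithm and Proof

Figure 1 shows Mohri's algorithm. The queue discipline is arbitrary: Lines 6–7 may select and remove any vertex of $S$.

```
Generic-Single-Source-Shortest-Distance(G, s)
 1  for each q ∈ Q
 2      do d[q] ← r[q] ← 0̄
 3  d[s] ← r[s] ← 1̄
 4  S ← {s}
 5  while S ≠ ∅
 6      do q ← head(S)
 7         Dequeue(S)
 8         r′ ← r[q]
 9         r[q] ← 0̄
10         for each e ∈ E[q]
11             do if d[n[e]] ≠ d[n[e]] ⊕ (r′ ⊗ w[e])
12                   then d[n[e]] ← d[n[e]] ⊕ (r′ ⊗ w[e])
13                        r[n[e]] ← r[n[e]] ⊕ (r′ ⊗ w[e])
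14                        if n[e] ∉ S
15                           then Enqueue(S, n[e])
16  d[s] ← 1̄
```

Figure 1: The algorithm of [6, Figure 2]

A *scan* of $q$ is an execution of Lines 8–15. A *relaxation* of $e$ is an execution of Lines 11–15 for that edge, **whether or not the test in Line 11 succeeds**. Each scan of $q$ thus relaxes each edge of $E[q]$ exactly once. A scan makes sense for any vertex, even one that was not taken from $S$, and we will use this freedom at the end of the proof.

**Definition 3** *At a given moment, a path $e_1\dots e_m$ starting at $s$ is* traced *if there are $t_1<\dots<t_m$ such that each $e_i$ has been relaxed in the $t_i$-th scan. The empty path is always traced. We write $T(q)$ for the set of traced paths in $P(q)$.*

The set $T(q)$ can only grow with time. It is finite, since a traced path has at most one edge per scan. It is hereditary, since deleting a cycle merely deletes some of the $t_i$.

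**Lemma 3** *Let $\mathbb K$ be any semiring. After Lines 1–4, let any sequence of vertices be scanned. Then, initially and after each relaxation,*

$$d[v]=w[T(v)]\qquad\text{for all } v\in Q.$$

*Proof.* Initially $T(s)=\{\epsilon\}$ and the other sets are empty, so the claim holds. Only relaxations affect $d$ and $T$. Suppose that the claim has held so far, and consider the relaxation of an edge $e$ from $q$ to $v$, where possibly $v=q$.

Let $B$ be the set $T(q)$ at the start of the current scan. Let $A$ be the set $T(q)$ at the start of the previous scan of $q$, or $A=\emptyset$ if there was none. Then

$$w[B]=w[A]\oplus r'. \tag{4}$$

Indeed, the previous scan of $q$ set $r[q]$ to $\overline 0$ when $d[q]$ was $w[A]$. Lines 12–13 then added the same amounts to $d[q]$ and $r[q]$, until the current scan began with $d[q]=w[B]$ and $r[q]=r'$. If there was no previous scan of $q$, then $d[q]$ and $r[q]$ were equal until the current scan began, and (4) holds again.

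A path $\pi e$ is traced exactly when $\pi$ was traced at the start of the latest scan in which $e$ has been relaxed. So the traced paths ending with $e$ form the set $Ae$ just before this relaxation, and the set $Be$ just after it. No other path becomes traced, because the current scan can supply only the last edge of a traced path. Hence the only change to $T$ is that $T(v)$ passes from $C\cup Ae$ to $C\cup Be$, where $C$ consists of its members that do not end with $e$.

Likewise, the only entry of $d$ that can change is $d[v]$. Its new value is $d[v]\oplus r'\otimes w[e]$. This is true even if the test fails, since failure means that this expression equals the old value. By the induction hypothesis and (4), the new value is

$$w[C]\oplus w[A]\otimes w[e]\oplus r'\otimes w[e]\;=\;w[C]\oplus w[B]\otimes w[e]\;=\;w[C\cup Be].\qquad\square$$

**Theorem 1** (Mohri [6, Theorem 1]) *Let $G$ be a finite directed graph with source $s$, weighted over a commutative semiring $\mathbb K$ that is $k$-closed for $G$. Under any queue discipline, the algorithm of Figure 1 inserts each vertex $q$ in $S$ at most $|P_k(q)|$ times, and terminates with $d[q]=\delta(s,q)$ for all $q\in Q$.*

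*Proof.* By Lemmas 2 and 3, along any sequence of scans we have, initially and after each relaxation,

$$d[q]=w[T(q)\cap P_k(q)]. \tag{5}$$

*Termination.* Line 15 inserts $q$ only in a relaxation that changes $d[q]$. By (5), such a relaxation adds a new path to $T(q)\cap P_k(q)$. The insertion of $s$ in Line 4 is accounted for by the path $\epsilon$. So $q$ is inserted at most $|P_k(q)|$ times, which is finite by Lemma 1. Each iteration of the **while** loop removes a vertex from $S$, so the loop ends.

*Correctness.* Between iterations, $r[v]=\overline 0$ for every $v\notin S$. This holds after Line 4. It is preserved because Line 9 clears $r$ at the vertex removed, and Lines 14–15 ensure that any vertex affected by Line 13 is in $S$.

When the loop ends, $r$ is therefore identically $\overline 0$, and further scans would change neither $r$ nor $d$. Fix $q$, and imagine performing the following scans at that point: for each path $e_1\dots e_m\in P_k(q)$ in turn, scan $p[e_1],\dots,p[e_m]$. Afterwards $P_k(q)\subseteq T(q)$, so (5) gives $d[q]=w[P_k(q)]$. Since $d$ has not changed, this equality already held when the loop ended. For $q\ne s$ it says that $d[q]=\delta(s,q)$, and Line 16 sets $d[s]=\overline 1=\delta(s,s)$. □

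### 3.2. The Role of the Hypotheses

The proof of the theorem is now complete. It used commutativity and (1) only in the second paragraph of the proof of Lemma 2, which makes the following variants immediate.

**Corollary 1** *With $\delta$ defined by (3), the conclusion of Theorem 1 holds for a finite graph $G$ in each of the following cases:*

1. *$\mathbb K$ is commutative and (1) holds for every simple cycle;*
2. *$\mathbb K$ is any semiring, $k=0$, and $\overline 1\oplus w[c]=\overline 1$ for every simple cycle $c$.*

*The second case includes acyclic graphs over arbitrary semirings.*

*Proof.* Every cycle has a simple cycle as a factor, so $c$ can be chosen simple in (2). This settles the first case. In the second case, (2) reads $\pi=\pi_0c\pi_1$, and $\pi_0\pi_1\in F'$. The equality $w[F]=w[F']$ then follows from

$$w[\pi_0\pi_1]\oplus w[\pi]=w[\pi_0]\otimes(\overline 1\oplus w[c])\otimes w[\pi_1]=w[\pi_0\pi_1].\qquad\square$$

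For $k\ge1$, commutativity cannot simply be omitted. We adapt the semigroup construction of Morse and Hedlund [7]. A word is *square-free* if it has no non-empty factor of the form $uu$. Thue [8] proved that there are square-free words of every length over three letters.

Let $\mathbb K$ be the quotient of the free ring $\mathbb Z\langle x,y,z\rangle$ by the ideal spanned by the words that are not square-free. Let $G$ have a single vertex $s$ and three loops, of weights $x$, $y$ and $z$. Every cycle $c$ has $w[c]^2=\overline 0$, so (1) holds for all $k\ge1$. By Lemma 3, after $t$ scans $d[s]$ is the sum of all square-free words of length at most $t$. Every scan therefore changes $d[s]$ and puts $s$ back in the queue, and the algorithm never stops. Thus, for $k\ge1$, a non-commutative extension such as the one mentioned in [6, Section 3.2] needs more than condition (1) on the cycles of $G$.

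## 4. Conclusion

Over any semiring, the tentative distances of the generic algorithm are sums over sets of paths that are determined by the order of the scans and relaxations alone. When the semiring is commutative and $k$-closed for the graph, only the paths in the finite sets $P_k(q)$ affect these sums. Each tentative distance can then change only finitely often, and once the queue is empty it accounts for all of those paths.

## References

[1] T. H. Cormen, C. E. Leiserson, R. L. Rivest, C. Stein, *Introduction to Algorithms*, 3rd ed. The MIT Press, Cambridge, MA, 2009.

[2] D. Eppstein, Lower Bounds for Non-Adaptive Shortest Path Relaxation. arXiv:2305.09230, 2023.

[3] S. Frisk, S. Im, P. Koutris, B. Moseley, H. Ngo, K. Pruhs, H. Zhao, Optimal Convergence of Iterative Methods for Datalog°. arXiv:2610.04062, 2026.

[4] J. Hu, L. Kozma, Non-adaptive Bellman-Ford: Yen's Improvement is Optimal. arXiv:2402.10343, 2024.

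[5] S. Im, B. Moseley, H. Ngo, K. Pruhs, On the Convergence Rate of Linear Datalog° over Stable Semirings. arXiv:2311.17664, 2023.

[6] M. Mohri, Semiring Frameworks and Algorithms for Shortest-Distance Problems. *Journal of Automata, Languages and Combinatorics* **7** (2002) 3, 321–350.

[7] M. Morse, G. A. Hedlund, Unending Chess, Symbolic Dynamics and a Problem in Semigroups. *Duke Mathematical Journal* **11** (1944), 1–7.

[8] A. Thue, Über unendliche Zeichenreihen. *Norske Videnskabers Selskabs Skrifter, I. Mat.-Nat. Kl., Christiania* **7** (1906), 1–22.

[9] Y. Zhang, Q. Gao, L. Gao, C. Wang, Maiter: An Asynchronous Graph Processing Framework for Delta-based Accumulative Iterative Computation. arXiv:1710.05785, 2017.
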